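# The Inductive Power of Exchangeable Priors

Claude

*Autonomous unpublished manuscript*

Inductive logic comes in two varieties. In Carnap's [4], the scientist conditionalizes a prior probability that treats all names of individuals alike. Such a prior is called *exchangeable*. In the variety that descends from Putnam's criticism of Carnap [17], she may use any method, and is judged by whether she reaches the truth on every stream of data. Martin and Osherson [13] develop the second variety for first-order structures, and characterize the solvable problems. This essay asks which of those problems are within reach of the first variety.

The answer depends on what is conditioned upon. Suppose that finitely many relations are observable, and that the scientist conditions on complete descriptions of the objects bearing the first $n$ names. Then exchangeable priors solve exactly the problems that can be solved by *any* method indifferent to the order of the names. For each consistent background theory, one prior solves all such problems posed by finitely many first-order sentences. Its error can be made to fall at any prescribed subexponential rate, on every stream. Suppose instead that she conditions on all the basic formulas she has received, in whatever order Nature reveals them. Then no prior, exchangeable or not, reliably tells two objects from three.

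Sections 1 and 2 supply definitions and discuss earlier work. Section 3 states the main theorem, and Section 4 applies it to problems posed by sentences. Section 5 shows that its rate of convergence cannot in general be improved to an exponential one. Section 6 concerns conditioning on everything. The proofs are collected in Section 7.

## 1. Logical setting

### 1.1. Problems and environments

We use the framework of [13]. There is a countable first-order language with identity, with nonlogical vocabulary **Sym** and variables $v_0,v_1,\ldots$. We identify $v_i$ with $i\in N$, and write $[n]$ for $\{0,\ldots,n-1\}$. All structures are countable, and $MOD(T)$ is the class of models of $T$. A *problem* $\mathbf P$ is a nonempty collection of disjoint, nonempty classes of structures, its *cells*. If sentences $\theta_0,\ldots,\theta_n$ partition $MOD(T)$ into nonempty cells, the resulting problem is written $(T,\{\theta_0\ldots\theta_n\})$.

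A *named world* is a pair $X=(\mathcal S,h)$, where $h$ maps the variables onto the domain of $\mathcal S$. An object may have many names. We say that $X$ is in a class of structures if $\mathcal S$ is. Given a set **Obs** of formulas, an *environment* for $\mathcal S$ lists the members of **Obs** true in some named world $(\mathcal S,h)$, in any order and possibly with pauses. The usual choice of **Obs** is $\mathcal L_{basic}$, the atomic formulas and their negations. A scientist *solves* $\mathbf P$ if in every environment for a member of a cell, she announces that cell (or a nonempty part of it) at all but finitely many stages.

### 1.2. Records

(1) CONVENTION: We fix a finite set $\Delta$ of formulas, each with a nonempty list of variables that includes its free ones. They define the observable relations. When **Sym** is finite, the *standard* $\Delta$ consists of $x=y$ and one formula $R\bar x$, $f\bar x=y$ or $c=y$ for each predicate, function symbol or constant.

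Other choices are allowed. Thus $\Delta$ may omit identity, omit theoretical vocabulary, or contain quantified formulas.

(2) DEFINITION:

(a) A *record* of length $n\ge1$ is a structure with domain $[n]$ and one relation, of the appropriate arity, for each $\delta\in\Delta$.

(b) In the record of a tuple $(a_0,\ldots,a_{n-1})$ from $\mathcal S$, the relation for $\delta$ holds of $(i_1,\ldots,i_s)$ iff $\mathcal S\models\delta[a_{i_1},\ldots,a_{i_s}]$.

(c) For $X=(\mathcal S,h)$, the record of $(h(0),\ldots,h(n-1))$ is denoted $X[n]$. We say that $X$ *begins with* it. A record is *possible* in a class $W$ if some named world in $W$ begins with it.

(d) Let $d$ have length $k$ and let $f:[n]\to[k]$. Then $d\circ f$ is the record in which a relation holds of $(i_1,\ldots,i_s)$ iff it holds of $(f(i_1),\ldots,f(i_s))$ in $d$. It is a *duplicate* of $d$ if $f$ is onto, and a *permutation* of $d$ if $f$ is a bijection.

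Records are Carnap's state descriptions. There are finitely many of each length.

### 1.3. Priors

(3) DEFINITION: A *prior* on a class $W$ is a random named world $(\mathcal S,h)$ in $W$, defined on a countably additive probability space. The conditions $\mathcal S\models\varphi[h]$ must be events, as must $\mathcal S\in P$ for the cells $P$ under discussion. The prior is *exchangeable* if the joint law of these events is unchanged when $h$ is composed with a permutation of finitely many variables.¹

A prior for $\mathbf P$ is a prior on $\bigcup\mathbf P$. We write $\Pr$ for its probability. A record stands for the event that the world begins with it, and a finite set of formulas for the event that all its members are true.

¹ See [6, 16]. It matters that names may corefer, as they do in [13]. If distinct names must denote distinct objects, many structures carry no exchangeable prior at all [1].

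## 2. The paradigm

### 2.1. Two ways to conditionalize

(4) DEFINITION: Let $\Pr$ be a prior for $\mathbf P$.

(a) It solves $\mathbf P$ *from records* if for every $P\in\mathbf P$ and named world $X$ in $P$, $\Pr(P\mid X[n])$ is defined and exceeds $1/2$ for cofinitely many $n$.

(b) It solves $\mathbf P$ *on total evidence* if for every $P\in\mathbf P$ and environment $e$ for a member of $P$, $\Pr(P\mid e[k])$ is defined and exceeds $1/2$ for cofinitely many $k$. Here $e[k]$ is the set of formulas in the first $k$ positions of $e$.

Neither clause excuses a null set of failures. For standard $\Delta$ and $\mathbf{Obs}=\mathcal L_{basic}$, both yield successful scientists in the sense of [13]. In (a) the scientist conditions on the longest record that has been completely listed so far, and holds her other data in reserve.

### 2.2. Symmetry

(5) DEFINITION: A *method* for $\mathbf P$ is a partial map $\Psi$ from records to cells. It *solves* $\mathbf P$ if $\Psi(X[n])=P$ for cofinitely many $n$ whenever $X$ is in $P\in\mathbf P$. It is *symmetric* if it treats each record and its permutations alike.

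An exchangeable prior yields a symmetric method, namely, announce the cell whose posterior exceeds $1/2$. A symmetric method in general is under no obligation to make its conjectures cohere.

(6) EXAMPLE: Let $\Delta$ be standard.

(a) Suppose it is known that the world is a total order with a least or a greatest point, but not both. The problem of saying which is solvable [13, (39)]. No symmetric method solves it. For, if $\omega$ and $\omega^*$ are named without repetition, their records of length $n$ are permutations of each other.

(b) Suppose it is known that the world is a dense total order with a least point and no greatest, that each point is red or blue, and that both colors are dense. The problem is to determine the color of the least point. A symmetric method solves it by announcing the color of the least point seen. Yet every possible record is possible in both cells.

### 2.3. Remarks about earlier work

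The closest precedent is Juhl's Bayesian completeness theorem [11, 12]. It shows that solvable problems of a broad class can be solved by conditioning a suitable prior on the data stream. His priors need not be exchangeable. Neither need the priors that confirm universal hypotheses in [10]. Hintikka's systems [9] are exchangeable and confirm universal laws, but concern monadic languages. The convergence theorem of Gaifman and Snir [7] applies to rich languages, but only with probability one.

Computability is known to restrict Bayesians further [11, 14, 15]. We make no claim that the priors below are computable.

## 3. Characterization

### 3.1. Exclusive tip-offs

Martin and Osherson characterize solvability by *tip-offs*, which are signals that occur in all the worlds of one cell and in none of the others [13, (42)].² Signals for rival cells may still occur together in a world outside the problem. In Example (6)a, "$x$ is least" and "$y$ is greatest" are both satisfied in every finite order. This is what must be forbidden.

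(7) DEFINITION: Consider the language without identity that has a predicate letter for each $\delta\in\Delta$. Its formulas can be evaluated in structures and in records. A *signal* is a set $\pi(\bar x)$ of its universal formulas, with free variables in a finite nonempty list $\bar x$. A structure or record *satisfies* $\pi$ if some tuple in it does.

Problem $\mathbf P$ *has exclusive tip-offs* if it is countable and each cell can be given a countable set of signals so that:

(a) every member of the cell satisfies one of them;

(b) no record satisfies signals belonging to two different cells, whether by the same tuple or by different ones.

² For families of isomorphism types, [2] gives a related characterization by infinitary $\Sigma_2$ sentences.

### 3.2. Completeness

(8) DEFINITION: A sequence $r(1),r(2),\ldots$ in $(0,1]$ is *slow* if $r(n)^{1/n}\to1$. A prior solves $\mathbf P$ *with error $r$* if for every $P\in\mathbf P$ and named world $X$ in $P$, $\Pr(P\mid X[n])\ge 1-r(n)$ for cofinitely many $n$.

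For example, $n^{-100}$ and $e^{-n/\log(n+1)}$ are slow. Here is the main result.

(9) THEOREM: For every finite $\Delta$ and every problem $\mathbf P$, the following are equivalent.

(a) Some exchangeable prior solves $\mathbf P$ from records.

(b) Some symmetric method solves $\mathbf P$.

(c) $\mathbf P$ has exclusive tip-offs.

(d) For every slow $r$, some exchangeable prior solves $\mathbf P$ with error $r$.

So a scientist who works from records and has accepted symmetry loses no further problems by accepting probabilistic coherence. No definability assumption is made about the cells. Nor must she change her prior when she changes her question.

(10) THEOREM: Let $\Delta$ be finite and $r$ be slow. Let $\mathbf P_0,\mathbf P_1,\ldots$ be problems with the same union, each having exclusive tip-offs. Then a single exchangeable prior solves all of them with error $r$.

### 3.3. How the prior is found

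Without exchangeability, one can choose a favorite named world for each record and weight the favorites suitably. Exchangeability forces us to scramble their names. A favorite may then produce data that omit the very objects for which it was chosen, such as its least point. Nature can also repeat objects at any frequencies she pleases. The next lemma shows how to scramble names so that, *whatever* the data, the scientist is confident that no object has been skipped.

(11) LEMMA: Let $W$ be a nonempty class and let $r$ be slow. For each record $t$ possible in $W$, choose a named world $X_t=(\mathcal S_t,h_t)$ in $W$ that begins with $t$. There are a random possible record $t$ and a random surjection $I:N\to N$ with the following properties.

(a) Given $t$, the sequence $I(0),I(1),\ldots$ is exchangeable. Hence $(\mathcal S_t,h_t\circ I)$ is an exchangeable prior on $W$.

(b) Under this prior, every possible record $d$ has positive probability. If $d$ has length $n$, then conditional on $d$, with probability at least $1-r(n)$,
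$$\{I(0),\ldots,I(n-1)\}=[k]\quad\text{for some }k\ge length(t).$$

Only countably many structures are used, so every cell is an event.

## 4. Special problems

With basic formulas as data, $(T,\{\theta_0\ldots\theta_n\})$ is solvable iff each $\theta_i$ is equivalent in $T$ to an $\exists\forall$ sentence [13, (58)]. Exchangeability adds just one demand. The sentences must exclude each other without help from $T$.

(12) THEOREM: Suppose that **Sym** is a finite set of predicates and $\Delta$ is standard. Some exchangeable prior solves $(T,\{\theta_0\ldots\theta_n\})$ from records iff the $\theta_i$ are equivalent in $T$ to $\exists\forall$ sentences that are pairwise logically inconsistent.

For fixed $T$ there are only countably many problems of this form. So Theorems (9) and (10) yield a universal prior.

(13) COROLLARY: Let $T$ be consistent, $\Delta$ finite, and $r$ slow. One exchangeable prior on $MOD(T)$ solves, with error $r$, every problem $(T,\{\theta_0\ldots\theta_n\})$ that any symmetric method solves.

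In particular, suppose that **Sym** is finite and $\Delta$ is standard. The truth of an $\exists$ sentence is determined in the limit by the symmetric method of waiting for witnesses. So under this prior, the posterior of every Boolean combination of $\exists$ sentences converges to its truth value in every named model of $T$.

A caution is needed here. Corollary (63) of [13] asserts that in every solvable problem of the present form, the $\theta_i$ are equivalent in $T$ to Boolean combinations of $\exists$ sentences. This would make symmetry cost nothing. But the assertion needs a restriction on $T$. It fails in Example (6)a, since $\omega$ and $\omega^*$ satisfy the same $\exists$ sentences. We do not use it.

## 5. Speed

Theorem (9) allows every subexponential rate. An exponential rate cannot be demanded, even if the exponent may depend on the world and on its naming.

(14) PROPOSITION: For the problem of Example (6)b, no exchangeable prior has the following property. For every cell $P$ and named world $X$ in $P$, there is $c>0$ such that $\Pr(P\mid X[n])\ge1-e^{-cn}$ for cofinitely many $n$.

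## 6. Total evidence

Carnap also required the scientist to use all her evidence. In the environments of [13], this requirement is very costly.³

(15) PROPOSITION: Let $\mathbf{Sym}=\emptyset$ and $\mathbf{Obs}=\mathcal L_{basic}$. Let the cells of $\mathbf P$ be the structures of size two and those of size three. No prior, exchangeable or not, solves $\mathbf P$ on total evidence.

³ It is known that conditioning on the content of reports, while ignoring how they were selected, can mislead; see [8]. The results here show that no choice of prior over worlds repairs the damage. They do not concern priors over Nature's order of presentation.

For exchangeable priors the failure is widespread.

(16) DEFINITION: Theory $T$ is *confluent* if any two of its models that extend a common model of $T$ embed in a common model of $T$. A structure is *nondegenerate* if it has at least three elements, and each predicate of **Sym** holds of some tuple and fails of some tuple.

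Every theory with the joint embedding property or the amalgamation property is confluent. Examples are the theories of groups, fields, graphs and total orders.

(17) THEOREM: Let $\mathbf{Obs}=\mathcal L_{basic}$ and let $T$ be confluent. Suppose that an exchangeable prior solves $(T,\{\theta_0\ldots\theta_n\})$ on total evidence. Then for every environment $e$ for a nondegenerate model of $T\cup\{\theta_i\}$, there is $k$ with $T\cup e[k]\models\theta_i$.

In these worlds, such a prior does no more than what [13] calls "waiting for deduction to work."

If identity is not observable, a little more can be learned. A *parity law* is the universal closure of a finite conjunction of conditions, each saying that an even (or an odd) number of certain identity-free atomic formulas are true.

(18) THEOREM: Let **Sym** be a finite set of predicates, and let **Obs** be the basic formulas without identity. Let $\theta$ be a universal sentence without identity, neither valid nor contradictory. Some exchangeable prior solves $(\emptyset,\{\theta,\neg\theta\})$ on total evidence iff $\theta$ is equivalent to a finite disjunction of parity laws.

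(19) EXAMPLE:

(a) An exchangeable prior can determine from records whether a group is abelian. By Theorem (17), none can do so on total evidence, since the integers embed in a nonabelian group.

(b) In the setting of Theorem (18), the law $\forall xy(Rxy\leftrightarrow Ryx)$ can be learned but "all ravens are black" cannot. Consider a world with a black raven, a black nonraven and a nonblack nonraven. A parity law true there is true in the three one-point substructures. Hence it is true in their sum modulo 2, which is a nonblack raven.

## 7. Proofs

### 7.1. Proof of Lemma (11)

Call an outcome *tidy at $n$* if it satisfies the displayed condition in (11)b. Let $R_k$ be the finite, nonempty set of possible records of length $k$. Let $\Pi_k$ be the set of vectors $p=(p_0,\ldots,p_{k-1})$ of positive rationals with sum less than $1$. Fix numbers $\varepsilon_p>0$, for $p\in\bigcup_{k\ge1}\Pi_k$, with sum $1$.

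We use two evident facts. Products of slow sequences are slow. If $H$ is slow and $0<\gamma<1$, then $n\gamma^n/H(n)$ is bounded.

*Step 1: weights.* We choose $w(p)\in(0,\varepsilon_p]$ by recursion on the length of $p$. Once the weights on $\Pi_k$ are chosen, put
$$G_k(n)=\frac1{|R_k|}\min_m\sum_{p\in\Pi_k}w(p)\binom nm\prod_{i<k}p_i^{m_i},\qquad H_k(n)=2^{-k}r(n)G_k(n).$$
Here $m$ ranges over the members of $N^k$ with sum $n$, and $\binom nm$ is the multinomial coefficient. Clearly $0<G_k(n)\le1$.

However the weights were chosen, $G_k$ is slow. To see this, let $0<\gamma<1$. The open sets $\{u: p_i>\gamma u_i\text{ for all }i\}$, for $p\in\Pi_k$, cover the simplex of probability vectors $u$ on $[k]$. Take a finite subcover, and let $c$ be the least weight of its vectors. For $u=m/n$, the standard bound for types gives
$$\binom nm\prod_i u_i^{m_i}\ge(n+1)^{-k}$$
[5, Theorem 11.1.4]. Hence $G_k(n)\ge c\gamma^n(n+1)^{-k}/|R_k|$. Since $\gamma$ was arbitrary, $G_k$ is slow, and so is $H_k$.

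For $p\in\Pi_\ell$ we can therefore take $w(p)$ so small that:

(20) $\quad w(p)\,\ell\,(1-\min_{i<\ell} p_i)^n\le\varepsilon_pH_k(n)$ for all $1\le k<\ell$ and $n\ge1$.

*Step 2: tails.* All the $H_k$ are now fixed. Extend each $p\in\Pi_\ell$ by choosing $p_\ell,p_{\ell+1},\ldots$ in turn. Take $p_j>0$ so small that $\sum_{i\le j}p_i<1$ and:

(21) $\quad np_j\sum_{i<j}(1-p_i)^{n-1}\le2^{-j}H_k(n)$ for all $1\le k\le j$ and $n\ge1$.

Let $\mu_p$ be the probability on $N$ that gives mass $p_i$ to each $i\ge1$ and the remainder to $0$. Thus $\mu_p(i)\ge p_i>0$ for all $i$.

*Step 3: the prior.* Define a finite measure $M$ as follows. Select $p$ with weight $w(p)$. If $p\in\Pi_\ell$, select $t$ uniformly from $R_\ell$. Then draw $I(0),I(1),\ldots$ independently from $\mu_p$.⁴ We discard the null set on which $I$ is not onto. The required probability is $M$ normalized, and (11)a is immediate. A possible record $d$ of length $n$ has positive measure, since it arises when $t=d$ and $I(i)=i$ for $i<n$.

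⁴ Producing a symmetric measure by sampling names independently goes back to Gaifman [6].

*Step 4: untidy outcomes.* Let $U_{k,n}$ be the event that the outcome is not tidy at $n$ and the first $n$ draws take exactly $k$ values. We claim:

(22) $\quad M(U_{k,n})\le H_k(n)$.

Consider the contribution of $p\in\Pi_\ell$. If $\ell>k$, some $i<\ell$ has not been drawn. By (20), the contribution is at most $\varepsilon_pH_k(n)$. If $\ell\le k$, the set of values is not $[k]$. So some $j\ge k$ has been drawn while some $i<j$ has not. For given $j$, this has conditional probability at most the left side of (21). The contribution is thus at most
$$w(p)\sum_{j\ge k}2^{-j}H_k(n)\le\varepsilon_pH_k(n).$$
Summing over $p$ gives (22).

*Step 5: conditioning.* Let $d\in R_n$, and let $D$ be the event that the world begins with a permutation of $d$. Suppose that $D$ meets $U_{k,n}$. Then $d=e\circ f$ for some $e\in R_k$ and surjection $f:[n]\to[k]$. Put $m_i=|f^{-1}(i)|$. Event $D$ occurs whenever $t=e$ and each $i<k$ appears $m_i$ times among the first $n$ draws. Hence $M(D)\ge G_k(n)$, and (22) yields
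$$M(D\cap U_{k,n})\le2^{-k}r(n)M(D).$$
This also holds if $D$ misses $U_{k,n}$. Summing over $k$, untidiness at $n$ has probability at most $r(n)$ given $D$.

Finally, permuting the first $n$ draws preserves both $M$ and tidiness at $n$. So untidiness has the same probability given any one permutation of $d$. This proves (11)b. ■

### 7.2. Proof of Theorem (10)

Let $W$ be the common union. All named worlds in this proof are in $W$. Write $P_i(X)$ for the cell of $\mathbf P_i$ containing $X$. Let $V_i(d)$ be the cell of $\mathbf P_i$ that has a signal satisfied by $d$, if there is one. It is unique by (7)b.

Signals contain no logical identity, so $V_i$ treats a record and its duplicates alike. Signals are universal, so $V_i(X[n])=P_i(X)$ as soon as the witnesses for a signal have been named.

Let $j\in N\cup\{\infty\}$. Say that $X$ is *$j$-settled at $k$* if $V_i(X[n])=P_i(X)$ for all $i<j$ and $n\ge k$. A record of length $k$ is *$j$-good* if some named world begins with it and is $j$-settled at $k$.

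(23) If a duplicate of $e$ is $j$-good, then so is $e$.

Indeed, let $e$ have length $k$, and let $Y$ be $j$-settled at $n$, with $Y[n]$ a duplicate of $e$. Permute the first $n$ names to obtain $Y'$ with $Y'[n]=e\circ f$, where $f$ is the identity on $[k]$. For $k\le m\le n$, the record $Y'[m]$ is a duplicate of $e$, so it receives the same verdicts as $Y[n]$. For $m\ge n$, it is a permutation of $Y[m]$. Thus $Y'$ begins with $e$ and is $j$-settled at $k$.

*Choice of $X_t$.* Let $t$ be possible, with length $\ell$, and put $J=\{0,\ldots,\ell\}\cup\{\infty\}$. Start with any named world that begins with $t$, and give it rank $0$. At stage $k=\ell,\ell+1,\ldots$, examine the current world's record of length $k$. If it is $j$-good for some $j\in J$ above the current rank, take the greatest such $j$. Replace the world by one that witnesses this, and raise the rank to $j$. There are only finitely many replacements. Let $X_t$ be the last world.

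After stage $k$, a current world of rank $j$ is $j$-settled at $k$. A replacement at a later stage $k'$ preserves its record of length $k'$. It also preserves its cell in $\mathbf P_i$ for $i<j$, since the old and new cells both equal the value of $V_i$ on that record. Hence $X_t$ begins with $t$, and:

(24) If $k\ge\ell$, $j\in J$, and $X_t[k]$ is $j$-good, then $P_i(X_t)=V_i(X_t[k])$ for all $i<j$.

*Verification.* Apply Lemma (11) to these $X_t$. Fix $i$ and a named world $Y$. By (11)b, it suffices to show the following for all large $n$: if $Y[n]$ is a duplicate of $e=X_t[k]$, with $k\ge length(t)$, then $P_i(X_t)=P_i(Y)$.

Only finitely many $t$ have length at most $i$. Choose $K$ so that for all of them, $X_t$ is $(i+1)$-settled at $K$. Take $n$ so large that $Y$ is $(i+1)$-settled at $n$. Then $V_i(e)=P_i(Y)$, and $e$ is $(i+1)$-good by (23). If $length(t)>i$, we are done by (24). If $length(t)\le i$ and $k\ge K$, we are done by the choice of $K$.

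There remains the case $k<K$. We may assume that it arises for infinitely many $n$. Call two names *twins* in a record if substituting one for the other in a single argument place never changes the truth value of a relation. This is an equivalence relation. Names that are not twins in $Y[n]$ are not twins in any longer record of $Y$. So the number of twin classes of $Y[n]$ is nondecreasing. It is less than $K$ infinitely often, and is therefore constant from some $n_0$ on.

For $n\ge n_0$, each name in $Y[n]$ then has a twin in $[n_0]$, so $Y[n]$ is a duplicate of $Y[n_0]$. All the verdicts $V_0,V_1,\ldots$ are thus constant along $Y$ from $n_0$ on. Since each is eventually correct, $Y$ is $\infty$-settled at $n_0$. For $n\ge n_0$, (23) shows that $e$ is $\infty$-good, and (24) again gives $P_i(X_t)=V_i(e)=P_i(Y)$. ■

### 7.3. Proof of Theorem (9)

We noted in Section 2.2 that (a) implies (b). Theorem (10) shows that (c) implies (d). Taking $r(n)=1/3$ shows that (d) implies (a).

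For (b) implies (c), let symmetric $\Psi$ solve $\mathbf P$. Every cell is a value of $\Psi$, so $\mathbf P$ is countable. Each $\mathcal S\in P\in\mathbf P$ has a nonempty tuple $\bar a$ such that $\Psi$ announces $P$ on the record of every tuple extending $\bar a$, including $\bar a$ itself. Otherwise we could alternately extend a tuple so as to make $\Psi$ fail, and append the next element of $\mathcal S$. This would produce a named world on which $\Psi$ fails infinitely often.⁵

For $m\ge1$, define a signal $\pi_{m,P}(x_0,\ldots,x_{m-1})$ as follows. For each record $d$ of length $n\ge m$ on which $\Psi$ does not announce $P$, include the formula
$$\forall x_m\ldots x_{n-1}\,(\text{the record of }x_0,\ldots,x_{n-1}\text{ is not }d).$$
Give these signals to $P$. We have just verified (7)a.

Suppose that record $e$ satisfies $\pi_{m,P}$ at $\bar a$ and $\pi_{m',P'}$ at $\bar b$. Regard tuples as maps into the domain of $e$. Then $\Psi(e\circ(\bar a\bar b))=P$ and $\Psi(e\circ(\bar b\bar a))=P'$. The two records are permutations of each other, so $P=P'$. This is (7)b. ■

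⁵ This is the locking argument of [3] and [13, (29)].

### 7.4. Proof of Theorem (12)

We use condition (9)c. Suppose that $\exists\bar x\forall\bar y\varphi_i$, for $i\le n$, are sentences as described. Give the $i$th cell one signal, consisting of $\forall\bar y\varphi_i$ and the universal axioms saying that the letter for $=$ is a congruence. If a record satisfied two of these signals, its quotient by the congruence would satisfy two of the sentences. So the tip-offs are exclusive.

Conversely, take exclusive tip-offs and fix $i<j$. Let $\pi$ be a signal of cell $i$ and $\pi'$ one of cell $j$, written in disjoint variables. No structure satisfies both, since the record of the witnesses would do so too. By compactness, some finite parts of them are jointly inconsistent. Existential closure gives mutually inconsistent $\exists\forall$ sentences $\alpha_{\pi,\pi'}$ and $\beta_{\pi,\pi'}$, true in all structures satisfying $\pi$ and $\pi'$ respectively.

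Fix $\pi$. Each model of $T\cup\{\theta_j\}$ satisfies some $\beta_{\pi,\pi'}$. By the compactness and Löwenheim-Skolem theorems, $T\cup\{\theta_j\}$ implies a finite disjunction $\beta_\pi$ of them. Let $\alpha_\pi$ be the conjunction of the corresponding $\alpha_{\pi,\pi'}$. It is inconsistent with $\beta_\pi$, and true in all structures satisfying $\pi$.

In the same way, $T\cup\{\theta_i\}$ implies a finite disjunction $\chi_{ij}$ of the $\alpha_\pi$. Let $\chi_{ji}$ be the conjunction of the corresponding $\beta_\pi$. It is implied by $T\cup\{\theta_j\}$ and is inconsistent with $\chi_{ij}$.

Now put $\chi_i=\bigwedge_{j\ne i}\chi_{ij}$. These are pairwise inconsistent $\exists\forall$ sentences, and $T\cup\{\theta_i\}\models\chi_i$. Since the $\theta_i$ partition $MOD(T)$, we have $T\models\theta_i\leftrightarrow\chi_i$. ■

### 7.5. Proof of Proposition (14)

Suppose that $\Pr$ has the property. Then every possible record has positive probability. Take models $\mathcal S_0,\mathcal S_1$, one from each cell. In each, distinguish a red point that is not least. Call a tuple *admissible* if it begins with the distinguished point and repeats no other point. Its *error* is the posterior of the wrong cell given its record.

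There are $c>0$ and admissible tuples $\bar a_i$ in $\mathcal S_i$, containing the least point, such that every admissible extension of length $n$ has error at most $\min(1/2,e^{-cn})$. Otherwise, in one of the two models, we could do the following for $s=1,2,\ldots$. Extend the current tuple admissibly, to some length $n$, so that the error exceeds $\min(1/2,e^{-n/s})$. Then append the first point not yet named in a fixed enumeration. The resulting named world would violate the property.

Let $d_0$ be the record of an admissible tuple with many repetitions of the distinguished point, and many points of alternating colors on each side of it. Obtain $d_{j+1}$ from $d_j$ by adding one name for a new least point, opposite in color to the previous least point. Let $d_j^n$ be $d_j$ followed by $n$ more names for the distinguished point.

Take "many" large enough in terms of the lengths of $\bar a_0$ and $\bar a_1$. By density, each $d_j^n$ is then a permutation of the record of an admissible extension of $\bar a_0$ or $\bar a_1$, according to the color of its least point. Let $P$ be the cell for the color of the least point of $d_{j+1}$. Exchangeability gives
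$$\Pr(d_{j+1}^n)\le2\Pr(d_{j+1}^n\wedge P)\le2\Pr(d_j^n\wedge P)\le2e^{-cn}\Pr(d_j^n).$$
Hence $\Pr(d_j^n)\le2^je^{-cjn}$.

Let $Q$ be the limiting frequency of the $i$ with $h(i)=h(0)$. Given a record, these events are exchangeable for $i$ beyond it. So by de Finetti's theorem $Q$ exists almost surely, and
$$\Pr(d_j^n)=E[1_{d_j}Q^n].$$
Since $\Pr(d_1^1)>0$, there is $\varepsilon>0$ with $\Pr(d_1\wedge Q>\varepsilon)>0$.

Fix $j$. In any world beginning with $d_1$, there is a point below all those named in $d_0$. By density, some $j$ further names extend $d_0$ to a copy of $d_j$. There are countably many choices of such names, so one choice works with positive probability jointly with $Q>\varepsilon$. Finite permutations that fix $0$ leave $Q$ unchanged. Thus $\Pr(d_j\wedge Q>\varepsilon)>0$.

It follows that $\Pr(d_j^n)\ge c_j\varepsilon^n$ for some $c_j>0$ and all $n$. Comparing the bounds, $\varepsilon\le e^{-cj}$ for every $j$, which is impossible. ■

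### 7.6. Proof of Proposition (15)

We begin with a fact needed in all the remaining proofs.

(25) FACT: Suppose that $\Pr$ solves $\mathbf P$ on total evidence.

(a) Every finite subset of **Obs** satisfiable in a member of $\bigcup\mathbf P$ has positive probability.

(b) Each $\mathcal S\in P\in\mathbf P$ has a *locking pair* $(\sigma,a)$. That is, $\sigma\subseteq\mathbf{Obs}$ is finite, $a$ is a finite assignment to $\mathcal S$ that satisfies $\sigma$, and
$$\Pr(\sigma\wedge\tau)<2\Pr(P\wedge\sigma\wedge\tau)$$
for every finite $\tau\subseteq\mathbf{Obs}$ satisfied in $\mathcal S$ by an extension of $a$.

Part (a) holds because such a set can begin an environment. Part (b) is [13, (29)], applied to the scientist who announces the cell with posterior above $1/2$. A locking pair remains one if we extend $a$ and add to $\sigma$ finitely many observations true under the extension. Variables outside the domain of $a$ will be called *fresh*.

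Now suppose that $\Pr$ solves the problem of (15). Take a locking pair for a structure of size two, with a formula $x\ne y$ in $\sigma$. Let $z,u_1,\ldots,u_q$ be fresh. For each of the three pairs $\{s,s'\}\subseteq\{x,y,z\}$ and each $c\in\{s,s'\}^q$, form
$$\tau=\{s\ne s',\ u_1\ne c_1,\ \ldots,\ u_q\ne c_q\}.$$
Each $\tau$ is satisfied by an extension of $a$. In a named world of size two, at most one $\tau$ per pair is true. So (25)b gives $\sum_\tau\Pr(\sigma\wedge\tau)\le6$.

Suppose that $x,y,z$ denote distinct objects. Each $u_i$ differs from at least one member of every pair, and from both members of some pair. So for some pair, at least $q/3$ of the $u_i$ differ from both members. At least $2^{q/3}$ of the $\tau$ are then true. Therefore
$$2^{q/3}\Pr(\sigma\wedge x\ne z\wedge y\ne z)\le6$$
for all $q$. But the probability is positive by (25)a. ■

### 7.7. Proof of Theorem (17)

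Call a finite family $F$ of finite subsets of **Obs** a *cover for $\mathcal S$* if each member is satisfiable in $\mathcal S$, and every assignment to every structure satisfies at least one member. A structure *overlaps* $F$ if some assignment to it satisfies two members.

(26) LEMMA: Suppose that exchangeable $\Pr$ solves $\mathbf P$ on total evidence. Let $(\sigma,a)$ be a locking pair for $\mathcal S\in P\in\mathbf P$, and let $F$ be a cover for $\mathcal S$. If $\sigma$ is satisfiable in some member of $\bigcup\mathbf P$ that overlaps $F$, then it is satisfiable in some member of $P$ that overlaps $F$.

*Proof:* Suppose not. Write $q$ copies of $F$ in disjoint blocks of fresh variables. Let $\tau$ range over the ways to select one member from each copy. Each $\tau$ is satisfied by an extension of $a$, and at most one is true on the event $P\wedge\sigma$. Hence $\sum_\tau\Pr(\sigma\wedge\tau)\le2$.

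Let $Z$ count the blocks in which at least two members are true. In every named world, at least $2^Z\ge Z$ selections are true. By exchangeability,
$$q\Pr(\sigma\wedge\text{two members are true in the first block})=E[1_\sigma Z]\le2.$$
The probability is positive by (25)a, and does not depend on $q$. This is a contradiction. ■

We turn to the theorem. For a basic formula $\alpha$, we write $\neg\alpha$ for the opposite basic formula.

*Step 1.* Models of $T$ that satisfy the same $\exists$ sentences lie in the same cell. For, take locking pairs $(\sigma,a)$ and $(\sigma',a')$ for the two models. By exchangeability we may rename variables so that $a$ and $a'$ have disjoint domains. Each of $\sigma,\sigma'$ is satisfiable in both models. So both cells have posterior above $1/2$ given $\sigma\cup\sigma'$, and they coincide.

By compactness, the cell of any model is thus implied, in $T$, by finitely many $\exists$ sentences and negated $\exists$ sentences true in it. By compactness again, finitely many of these finite sets cover $MOD(T)$. So a fixed finite set of $\exists$ sentences determines the cell.

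Call a finite set of basic formulas *untangled* if it consists of facts and links, as follows. A *fact* has the form $R\bar x$, $f\bar x=y$ or $c=y$, or is the negation of one of these, or has the form $x\ne y$. No variable may occur twice among the facts. A *link* is an equation between two distinct variables.

By introducing variables for subterms and for repeated occurrences, every $\exists$ sentence can be written as a finite disjunction of existential closures of untangled sets. So there is a finite family $E$ of untangled sets, closed under subsets, such that the cell of $\mathcal S$ is determined by
$$E(\mathcal S)=\{\rho\in E:\rho\text{ is satisfiable in }\mathcal S\}.$$

*Step 2.* Call a nondegenerate model of $T$ *unstable* if it has an extension in another cell. It suffices to show that none is unstable. For then $T$ and the formulas in an environment for a nondegenerate model imply the right $\theta_i$, and compactness gives the theorem.

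Suppose otherwise. Choose unstable $\mathcal S$ with $E(\mathcal S)$ as large as possible. Let $P$ be its cell, and let $\mathcal S'$ be an extension in another cell. Suppose that $\mathcal U\models T$ extends $\mathcal S$ and $E(\mathcal U)\ne E(\mathcal S)$. Then $\mathcal U$ is nondegenerate and $E(\mathcal U)\supsetneq E(\mathcal S)$, so $\mathcal U$ is not unstable. This applies in particular to $\mathcal S'$. By confluence, $\mathcal U$ and $\mathcal S'$ embed in a common model of $T$. So they lie in the same cell, and $\mathcal U\notin P$.

Choose $\rho\in E(\mathcal S')-E(\mathcal S)$ minimal under inclusion. We have shown that $\rho$ is satisfiable in no extension of $\mathcal S$ that belongs to $P$. By compactness, we may enlarge a locking pair $(\sigma,a)$ for $\mathcal S$ so that there is no member of $P$ in which both $\sigma$ and $\rho$ are satisfiable. Both are satisfiable in $\mathcal S'$.

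*Step 3.* Since $\mathcal S$ is nondegenerate, the facts of $\rho$ are jointly satisfiable in it. So $\rho$ contains a link $x=y$. Let $\rho_0=\{\alpha_1,\ldots,\alpha_s\}$ be the rest of $\rho$, and let $z$ be a new variable. Let $F$ consist of the sets
$$\{\alpha_1,\ldots,\alpha_{i-1},\neg\alpha_i\}\qquad(1\le i\le s),$$
$$\rho_0\cup\{z=x\},\qquad\rho_0\cup\{z=y\},\qquad\rho_0\cup\{z\ne x,\ z\ne y\}.$$
Every assignment satisfies one of them.

By minimality, $\rho-\{\alpha_i\}$ is satisfiable in $\mathcal S$, and any assignment that satisfies it there falsifies $\alpha_i$. So the first $s$ sets are satisfiable in $\mathcal S$. The last three are satisfiable in $\mathcal S$ because $\rho_0$ is, and $\mathcal S$ has at least three elements. Thus $F$ is a cover for $\mathcal S$. Only $\rho_0\cup\{z=x\}$ and $\rho_0\cup\{z=y\}$ can hold together, so a structure overlaps $F$ iff $\rho$ is satisfiable in it. This contradicts Lemma (26). ■

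### 7.8. Proof of Theorem (18)

Suppose that $\theta$ is equivalent to the disjunction of consistent parity laws $\lambda_1,\ldots,\lambda_s$. Let $\Omega$ be the compact group of assignments of truth values to the identity-free atomic formulas, under addition modulo 2. Each point of $\Omega$ is a named world whose objects are the variables.

The points satisfying $\lambda_i$ form a coset of a closed subgroup, and this coset is invariant under permutations of the variables. Its Haar probability $\mu_i$ is therefore exchangeable, as is the Haar probability $\mu$ of $\Omega$. Put
$$\Pr=\frac{\mu+2\sum_i\mu_i}{1+2s}.$$

Suppose that $\tau$ consists of $m$ observations true in a named model of $\lambda_i$. The projection of $\mu_i$ to the $m$ atomic formulas concerned is uniform on an affine space containing the pattern $\tau$. Hence $\mu_i(\tau)\ge2^{-m}=\mu(\tau)$, and $\Pr(\theta\mid\tau)\ge2/3$. In a model of $\neg\theta$, the data have positive probability and eventually refute $\theta$. So $\Pr$ solves the problem.

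Conversely, suppose that an exchangeable prior solves it. Write $\theta=\forall x_1\ldots x_b\varphi$, with $\varphi$ free of quantifiers. Let $A$ be the finite set of identity-free atomic formulas in $x_1,\ldots,x_b$. Let $C(\mathcal S)\subseteq\{0,1\}^A$ be the set of patterns realized by $b$-tuples of $\mathcal S$.

Consider a set $C=C(\mathcal S)$ that is maximal under inclusion among models of $\theta$. The sentence $\theta$ is equivalent to the disjunction, over these finitely many $C$, of "every $b$-tuple has its pattern in $C$." So it suffices to show that $C$ is defined by parity conditions. Enlarge a locking pair $(\sigma,a)$ for $\mathcal S$ so that $\sigma$ displays every pattern in $C$. By maximality, every model of $\theta$ in which $\sigma$ is satisfiable realizes exactly these patterns.

Call a consistent set $\rho$ of basic formulas over $A$ *critical* if it is unsatisfiable in $C$ but all its proper subsets are satisfiable in $C$. Critical sets are nonempty. Negating one member of a critical set makes it satisfiable in $C$. In contrast:

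(27) Negating two members of a critical set leaves it unsatisfiable in $C$.

Suppose that this fails for $\beta,\beta'\in\rho$. Let $\rho_0=\{\alpha_1,\ldots,\alpha_m\}$ be the rest of $\rho$. The sets $\{\alpha_1,\ldots,\alpha_{i-1},\neg\alpha_i\}$, together with
$$\rho_0\cup\{\beta\},\qquad\rho_0\cup\{\beta'\},\qquad\rho_0\cup\{\neg\beta,\neg\beta'\},$$
form a cover for $\mathcal S$. A structure overlaps it iff $\rho$ is satisfiable there. Written in disjoint variables, $\sigma$ and $\rho$ are jointly consistent. But they are not both satisfiable in any model of $\theta$. This contradicts Lemma (26), and proves (27).

We now show, by induction on the size of critical $\rho$, that every pattern in $C$ falsifies an odd number of members of $\rho$. For size one this is clear. Otherwise, let $\rho'$ result from negating two members of $\rho$. By (27), it has a critical subset $\rho''$.

Suppose that $\rho''\ne\rho'$. By induction, the sum modulo 2 of the atomic formulas in $\rho''$ is constant on $C$. But we can negate just one member of $\rho$, choosing its atomic formula either inside or outside those of $\rho''$. The two resulting sets are both satisfiable in $C$, and they give different values to that sum. So $\rho''=\rho'$, that is, $\rho'$ is critical.

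Repeating the argument, negating any even number of members of $\rho$ yields a set unsatisfiable in $C$. This completes the induction.

Each critical set thus imposes a parity condition that is true throughout $C$. Every pattern outside $C$ satisfies some critical set, and so violates the corresponding condition. Hence these conditions define $C$. ■
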